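# Norm Growth Controls the Cost of Overfitting, With or Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of overfitting compares the test error of the simplest interpolator with that of the best regularized predictor. We characterize it for general homogeneous complexity measures, including the non-convex penalties that weight decay induces in deep models. The features are Gaussian, and the labels may depend on them arbitrarily. Suppose that the squared complexity needed to fit $n$ random labels grows with exponent $\alpha$. We prove that overfitting is benign exactly when $\alpha=1$ and catastrophic exactly when $\alpha=\infty$. In between, the cost is asymptotically at most $\alpha$, and for every norm it converges to $\alpha$. For pure noise, a version of this law holds exactly at every sample size. For maximum-margin classifiers, convex or not, the cost in squared hinge loss is at most the square of the corresponding exponent.

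## 1 Introduction

Models that can memorize random labels often still predict well (Zhang et al., 2017; Belkin et al., 2018). Fitting the noise may be harmless, may inflate the error by a constant factor, or may make it diverge. These regimes are called benign, tempered and catastrophic (Bartlett et al., 2020; Mallinar et al., 2022). Zhou, Simon, Vardi and Srebro (2024) separate them through the *cost of overfitting*, the error of the interpolator relative to optimal regularization. For kernel ridge regression (KRR), they bound this cost by a spectral coefficient $\mathcal E_0$ that does not involve the target. Their analysis starts from a closed-form risk estimate, which Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) justify under concentration assumptions. They ask whether the theory extends to other methods, such as the SVM, with neural networks as the eventual goal.

Outside Hilbert spaces there is neither a spectrum nor a closed form. Risk bounds for general norms are given by Koehler et al. (2021), Zhou et al. (2021), Chinot et al. (2022), Kur and Bizeul (2026), Kur and Pathak (2026) and Barzilai and Shamir (2026). Sharp rates are known for $\ell_p$ norms (Wang et al., 2022; Donhauser et al., 2022). Montanari et al. (2019) and Zhou et al. (2022) treat classification with labels that depend on finitely many projections of the input. These analyses rely on convexity. In particular, the Gaussian min-max theorem determines the minimum norm only for convex problems (Thrampoulidis et al., 2015). Yet weight decay at depth three or more induces a non-convex penalty, even in diagonal linear networks (Gunasekar et al., 2018).

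Our starting point is a rereading of $\mathcal E_0$. In the formulas of Zhou et al. (2024), it equals the log-log slope of the interpolator's squared norm as a function of the sample size (Section 2.3). This slope makes sense for any complexity measure, and we prove that it governs the cost of overfitting in general. We obtain an exact finite-sample law (Theorem 1), necessary and sufficient conditions for the three regimes without convexity (Theorem 4), and a bound for maximum-margin classification (Theorem 5). The upper bounds never compute the minimum of the non-convex problem. They show that an interpolator with large test error can be traded for a much simpler interpolator of a subsample.

## 2 Problem Formulation

### 2.1 Gaussian Features and Complexity Measures

Let $x=(x^1,x^2,\dots)$ have independent standard Gaussian coordinates. A predictor is a vector $f\in\ell_2$, evaluated as $f(x)=\sum_j f_jx^j$. We write $|\cdot|$ for Euclidean norms and $B_2$ for the unit ball of $\ell_2$. Any covariance is absorbed into the complexity measure.

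This model is exact for linear prediction from Gaussian data. For a nonlinear function class it is the ansatz of Zhou et al. (2024), in which an orthonormal basis of $L^2$ is replaced by independent Gaussians.

**Definition 1.** A *complexity measure* is a map $\|\cdot\|:\ell_2\to[0,\infty]$ with two properties.

1. For some $q\in(0,1]$, we have $\|sf\|=|s|\|f\|$ and $\|f+f'\|^q\le\|f\|^q+\|f'\|^q$.
2. The ball $K=\{\|f\|\le1\}$ is compact in $\ell_2$, the series $f(x)$ almost surely converges uniformly on $K$, and every coordinate vector belongs to $\mathcal F=\{\|f\|<\infty\}$.

Norms are the case $q=1$. For the Hilbert norm $\|f\|^2=\sum_j f_j^2/\lambda_j$, the second property says that the $\lambda_j$ are positive and summable. For homogeneous networks of depth $L\ge2$ and unbounded width, let $P(f)$ be the least sum of squared weights that represents $f$. Placing networks side by side shows that $P^{L/2}$ has the first property with $q=2/L$.

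### 2.2 Bi-criterion Optimization

The samples $(x_i,y_i)$ are i.i.d. from a distribution $\mathcal D$ with the marginal above. We consider two losses.

- *Regression:* $(f(x)-y)^2$, where $\mathbb Ey^2<\infty$.
- *Classification:* $(1-yf(x))_+^2$, where $y\in\{\pm1\}$.

Let $R$ and $\hat R$ be the test and training errors. Our only further assumption on the labels is
$$R_*:=\inf_{f\in\ell_2}R(f)>0,$$
which may be due to noise or to misspecification.

The regularization path is the Pareto frontier of $(\hat R(f),\|f\|)$ over $\mathcal F$. An *interpolator* is an $f\in\mathcal F$ with $\hat R(f)=0$. The path ends at an interpolator $\hat f_n$ of the first $n$ samples with least complexity, which exists by compactness. Ties are broken measurably and without regard to the order of the samples. In classification, $\hat f_n$ is the maximum-margin predictor. We consider regression until Section 3.3.

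### 2.3 The Growth Exponent

For a kernel with eigenvalues $\lambda_j$, Zhou et al. (2024) define $\kappa_0$ and $\mathcal E_0$ by
$$\sum_j\frac{\lambda_j}{\lambda_j+\kappa_0}=n,\qquad \mathcal E_0=\frac{n}{n-\sum_j\lambda_j^2/(\lambda_j+\kappa_0)^2}.$$
Their estimate of $\|\hat f_n\|^2$ on pure noise of unit variance is $1/\kappa_0$. Differentiating the first equation gives
$$\mathcal E_0=\frac{d\log(1/\kappa_0)}{d\log n}.$$
This motivates the following definition.

**Definition 2.** Let $b_n$ be the value of $\|\hat f_n\|$ in regression when the labels are random signs independent of $x$. The sequence $b_n$ has *growth exponent* $\alpha\in[1,\infty]$ if $b_n^2/b_m^2\to t^\alpha$ in probability whenever $m\to\infty$ and $n/m\to t\in(1,\infty)$. We use the same term for other sequences.

Throughout, $\mathcal D$ and $\|\cdot\|$ are fixed, and random limits are in probability. "With high probability" (w.h.p.) means with probability tending to one. A random sequence is *bounded* if some constant exceeds it w.h.p.

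## 3 Cost of Overfitting

**Definition 3** (following Zhou et al., 2024)**.** The cost of overfitting is
$$C_n=C(\mathcal D,n):=\frac{R(\hat f_n)}{\inf\{R(f): f\text{ on the regularization path}\}}.$$

For each $B$, the path contains a minimizer of $\hat R$ over $BK$. By the uniform law of large numbers on this compact set, its test error converges to $\min_{BK}R$. Since $\mathcal F$ is dense, for both losses we have
$$C_n=(1+o_P(1))\,R(\hat f_n)/R_*.\tag{1}$$

For pure noise, the link with norm growth holds at every sample size.

**Theorem 1.** *Let the labels be independent random signs. For every complexity measure and every $n\ge1$,*
$$\mathbb E\left[\frac{R(\hat f_n)}{b_n^2}\right]\le(n+1)\,\mathbb E\left[\frac1{b_n^2}-\frac1{b_{n+1}^2}\right].$$
*Equality holds for every norm.*

*Proof.* Rotate $\mathbb R^n$ so that the label vector becomes $\sqrt n\,e_1$. The rows $g,h_1,\dots,h_{n-1}$ of the design remain independent copies of $f\mapsto f(x)$. Put
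$$T=K\cap\ker h_1\cap\dots\cap\ker h_{n-1},\qquad M_n=\max_T g.$$
The maximizer $u$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6). By homogeneity, $b_n=\sqrt n/M_n$ and $\hat f_n=b_nu$.

Condition on $T$, and draw one more row $h$. The planar set $P=\{(g(f),h(f)):f\in T\}$ is compact and star-shaped. Let
$$g_\varphi=g\cos\varphi+h\sin\varphi,\qquad h_\varphi=h\cos\varphi-g\sin\varphi.$$
The support function of $P$ is $s(\varphi)=\max_Tg_\varphi$, and its radial function is $r(\varphi)=\max_{T\cap\ker h_\varphi}g_\varphi$. Polar coordinates and the classical area formula for planar convex sets (see Groemer, 1996) give
$$\frac12\int_0^{2\pi}r^2\,d\varphi=\operatorname{area}(P)\le\operatorname{area}(\operatorname{conv}P)=\frac12\int_0^{2\pi}(s^2-s'^2)\,d\varphi,$$
with equality if $K$ is convex.

For almost every $\varphi$, the derivative $s'(\varphi)$ is the value of $h_\varphi$ at the maximizer of $g_\varphi$. For each $\varphi$, the pair $(g_\varphi,h_\varphi)$ has the law of $(g,h)$. Taking expectations therefore yields
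$$\mathbb EM_{n+1}^2\le\mathbb EM_n^2-\mathbb E|u|^2.$$
Substitute $M_n^2=n/b_n^2$ and $R(\hat f_n)/b_n^2=1/b_n^2+|u|^2$. ∎

Informally, inserting $b_n^2=n^\alpha$ in Theorem 1 gives a cost of at most $\alpha$. The next results make this precise for arbitrary labels. Their proofs are in the appendix.

### 3.1 Benign and Tempered Overfitting

**Theorem 2.** *Let $n/m\to t>1$. For every complexity measure and every $\mathcal D$, uniformly over all interpolators $f$ of the $n$ samples,*
$$\frac{\|\hat f_m\|^2}{\|f\|^2}\le\frac1{1+(t-1)R(f)/R_*}+o_P(1).$$

For example, with $t=2$ we get
$$\frac{R(f)}{R_*}\le\frac{\|f\|^2}{\|\hat f_{\lceil n/2\rceil}\|^2}-1+o_P(1)$$
whenever the ratio on the right is bounded. The right side is determined by the training set, and $f$ need not have minimal complexity.

To prove this, we condition on all but one direction of the first $m$ samples. If some predictor consistent with that information also fits the other $n-m$ samples despite a large test error, then the set of such predictors has large Gaussian width. That width can instead be spent in the direction left free, producing a predictor that fits a multiple of the first $m$ residuals. Scaling it down gives a simpler interpolator. Only the half of Gordon's inequality that holds without convexity is needed.

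### 3.2 Catastrophic Overfitting

Conversely, fast norm growth forces a large cost. For $\theta\in(0,1)$, define
$$\Gamma(\theta)=\big(1-(1-\nu^2)^{q/2}\big)^{-1/q},\qquad\nu=\frac{1-\sqrt\theta}{1+\sqrt\theta}.$$
This function is continuous and tends to $1$ as $\theta\to0$.

**Theorem 3.** *Let $n/m\to t>1$.*

*(a) Fix $c>1$ with $\theta:=t(1-1/c)<1$. On the event $C_m\le c$,*
$$\|\hat f_n\|^2/\|\hat f_m\|^2\le t\,\Gamma(\theta)^2+o_P(1).$$

*(b) If $\|\cdot\|$ is a norm, then*
$$\|\hat f_m\|^2/\|\hat f_n\|^2\ge1-(1-1/t)\,C_m-o_P(1).$$

We also show that the growth exponent does not depend on the labels. Together these results give a full taxonomy. To state it, define the increasing bijection of $(1,\infty)$
$$\Psi_q(c)=1+\frac{4\log(128c^2/q)}{q\log(c/(c-1))}.$$

**Theorem 4.** *For every complexity measure and every $\mathcal D$, the following hold.*

*(a) Overfitting is benign, $C_n\to1$, if and only if $b_n$ has growth exponent $1$.*

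*(b) $C_n$ is bounded if and only if $b_{2n}/b_n$ is bounded. If $b_n$ has growth exponent $\alpha\in(1,\infty)$, then overfitting is tempered:*
$$\Psi_q^{-1}(\alpha)-o_P(1)\le C_n\le\alpha+o_P(1).$$

*(c) Overfitting is catastrophic, $C_n\to\infty$, if and only if $b_n$ has growth exponent $\infty$.*

*(d) For a norm, $C_n\to\alpha$ if and only if $b_n$ has growth exponent $\alpha$.*

By (d), every norm with an exponent attains the upper bound in (b). Thus, at a given exponent, non-convexity never makes overfitting worse. Since $\Psi_q^{-1}(\alpha)\sim q\alpha/(8\log\alpha)$ for large $\alpha$, it helps by at most a logarithmic factor when $q$ is fixed.

### 3.3 Maximum-Margin Classification

The classical margin bound controls the squared hinge loss by a multiple of $\|f\|^2/n$, which diverges when the exponent exceeds one. The rate at which the margin shrinks still gives a finite guarantee.

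**Theorem 5.** *Consider classification with any complexity measure and any $\mathcal D$. Let $n/m\to t>1$, and let $f$ be an interpolator of the $n$ samples chosen without regard to their order. Then*
$$\frac{\|\hat f_m\|}{\|f\|}\le\frac1{1+(\sqrt t-1)\sqrt{R(f)/R_*}}+o_P(1).\tag{2}$$
*In particular, if $\|\hat f_n\|$ has growth exponent $\alpha<\infty$, then $C_n\le\alpha^2+o_P(1)$. If $b_{2n}/b_n$ is bounded, then $\|\hat f_n\|\asymp b_n$ w.h.p. and $C_n$ is bounded.*

## 4 Application: Classes with Polynomial Entropy

When only the order of $b_n$ is known, our bounds still apply on average over sample sizes. Write
$$\langle Z_n\rangle=\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{\mathbb EZ_n}n,$$
and let $\mathcal N(K,\epsilon)$ be the covering number of $K$ in $\ell_2$.

**Corollary 1.** *Suppose that $\log\mathcal N(K,\epsilon)\asymp\epsilon^{-2/\alpha}$ as $\epsilon\to0$, where $\alpha>1$. For either loss and every $\mathcal D$, there is a constant $\bar c$ such that $C_n\le\bar c$ w.h.p. Put $\bar C_n=\min(C_n,\bar c)$.*

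- *In regression, $C_n$ is bounded away from $1$ w.h.p., and $\langle\bar C_n\rangle\le\alpha$, with equality for norms.*
- *In classification, $\langle\bar C_n^{1/2}\rangle\le\alpha$.*

**Example 1** (Kernels and deep diagonal networks)**.** Take independent Gaussian features with variances $\lambda_j\asymp j^{-a}$, where $a>1$. Weight decay on a diagonal linear network of depth $L$ corresponds to
$$\|f\|=\Big(\sum_j|f_j/\sqrt{\lambda_j}|^{2/L}\Big)^{L/2}$$
(Gunasekar et al., 2018). The $k$-th dyadic entropy number of $K$ has order $k^{-(a+L-1)/2}$ (Kühn, 2005), so $\alpha=a+L-1$.

Regression is therefore tempered at every depth. The average cost is $a$ for KRR, matching Mallinar et al. (2022). It is $a+1$ for basis pursuit and at most $a+L-1$ at depth $L\ge3$. The case $L=1$ also shows that the hard-margin kernel SVM has bounded cost, with $\langle\bar C_n^{1/2}\rangle\le a$.

**Example 2** (Two-layer ReLU networks)**.** On the unit ball of $\mathbb R^d$ with $d\ge2$, the variation-norm ball has $L^2$ entropy numbers of order $k^{-1/2-3/(2d)}$ (Siegel and Xu, 2024). Choose an orthonormal basis within the span of the class. Definition 1 then holds, by Dudley's theorem and the Itô–Nisio theorem. Under the Gaussian ansatz, the average cost in regression is exactly $1+3/d$.

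## 5 Conclusion

With Gaussian features, the random-label experiment determines the regime of overfitting once we record how the required complexity grows with the sample size. Its log-log slope equals the cost of overfitting for norms and bounds it for non-convex penalties.

Three limitations remain. For non-convex penalties we bound the tempered constant but do not identify it. Apart from Theorem 1, our results are asymptotic for a fixed distribution, whereas the KRR estimate of Zhou et al. (2024) is uniform over targets at each $n$. Finally, we do not prove that nonlinear networks on real inputs obey the Gaussian ansatz.

## A Supplemental Proofs

### A.1 Preliminaries

A *Gaussian design* with $N$ rows is a map $G:\mathcal F\to\mathbb R^N$ whose coordinates are independent copies of $f\mapsto f(x)$. The data matrix $X$ is one, whatever the labels are. We realize $y$ as a function of $x$ and an independent uniform variable $\omega$.

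Let $w(T)=\mathbb E\sup_{f\in T}f(x)$ be the Gaussian width. It is finite for $T=K$, because the process is almost surely bounded there. The function $W(B)=w(BK\cap B_2)$ increases from $0$ to $\infty$. It satisfies $W(cB)\le cW(B)$ for $c\ge1$, so it is continuous. Define
$$A_s=\min\{B:W(B)=\sqrt s\}.$$
Then $A_s/\sqrt s$ is positive and nondecreasing.

For a nonempty closed convex set $\mathcal S\subset\mathbb R^N$, put
$$d_{\mathcal S}(\rho)^2=\mathbb E\operatorname{dist}(\rho\zeta,\mathcal S)^2,\qquad\zeta\sim N(0,I_N).$$
The first lemma collects standard estimates.

**Lemma 1.** *Let $T\subset B_2$ be nonempty with bounded complexity, and let $\eta\ge3$. Each of the following holds with probability at least $1-e^{-\eta^2/2}$.*

*(a) If $\rho\in[0,1]$ and $\big||u|-\rho\big|\le\eta/\sqrt N$ on $T$, then $\inf_T\operatorname{dist}(Gu,\mathcal S)\ge d_{\mathcal S}(\rho)-w(T)-3\eta$.*

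*(b) For a fixed $v\in\mathbb R^N$, we have $\inf_{|\lambda|=1}\sup_T\langle\lambda,Gu-v\rangle\ge w(T)-\sqrt{N+|v|^2}-2\eta$.*

*(c) $\sup_T|Gu|\le w(T)+\sqrt N+\eta$.*

*Proof.* Each left side is $1$-Lipschitz in $G$, so by Gaussian concentration it suffices to bound its mean. Part (c) is then Chevet's inequality.

Let $Z$ be a standard Gaussian and $h$ a Gaussian row, with all variables independent. Gordon's inequality (1985) states that, for finite index sets and any deterministic $\psi$,
$$\mathbb E\min\max\big[\langle\lambda,Gu\rangle+Z|u||\lambda|+\psi(u,\lambda)\big]\ge\mathbb E\min\max\big[|u|\langle\lambda,\zeta\rangle+|\lambda|h(u)+\psi(u,\lambda)\big].$$
Either $u$ or $\lambda$ may be the outer variable. The inequality extends to our index sets by approximation, and dropping the $Z$ term costs at most $1$.

For (a), write $\operatorname{dist}(z,\mathcal S)=\sup_{|\lambda|\le1}[\langle\lambda,z\rangle-\sup_{\mathcal S}\langle\lambda,\cdot\rangle]$. The min-max on the right is at least
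$$\operatorname{dist}(\rho\zeta,\mathcal S)-\eta|\zeta|/\sqrt N-\big(\sup_T(-h)\big)_+.$$
The first term has variance at most $1$. Hence the mean is at least $d_{\mathcal S}(\rho)-\eta-w(T)-2$.

For (b), the min-max on the right is at least $\sup_Th-\max(|v|,|\zeta-v|)$. Its mean is at least $w(T)-\sqrt{N+|v|^2}-1$. ∎

The next lemma is a quotient property in the sense of Wojtaszczyk (2010) and Saab and Yılmaz (2010). It combines a Dvoretzky–Milman estimate, as used by Lecué and Shang (2022), with successive approximation, a standard device for quasi-convex sets (cf. Gordon and Kalton, 1994).

**Lemma 2.** *Fix $\theta\in(0,1)$. W.h.p., every $v\in\mathbb R^N$ equals $Gu$ for some $u$ with*
$$\|u\|\le(\Gamma(\theta)+o(1))\,\sqrt\theta\,A_{N/\theta}\,|v|/\sqrt N.$$

*Proof.* The set $T=A_{N/\theta}K\cap B_2$ has width $w=\sqrt{N/\theta}$. Apply Lemma 1(b) with $v=0$ and Lemma 1(c), both with $\eta=N^{1/4}$. Their right sides $r_-$ and $r_+$ satisfy $r_-/r_+\to\nu$.

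Given $v$, choose $u_1\in T$ with $\langle v,Gu_1\rangle\ge r_-|v|$. Put $\tau_1=r_-|v|/r_+^2\le|v|/w$. Then
$$|v-\tau_1Gu_1|^2\le(1-r_-^2/r_+^2)|v|^2.$$
Repeat this step on the residual. The coefficients $\tau_i$ decay geometrically, so $u=\sum_i\tau_iu_i$ converges. Since $K$ is closed, $\|u\|^q\le A_{N/\theta}^q\sum_i\tau_i^q$, which gives the stated bound. Continuity of $G$ on multiples of $K$ gives $Gu=v$. ∎

In Sections A.1–A.4 we consider regression and rescale $y$ so that $R_*=1$. Then $R(f)=1+|f-f_*|^2$, where $f_*=(\mathbb E[yx^j])_j$. Let $f^\circ=f^\circ_n$ be truncations of $f_*$ that converge to it slowly enough that $\|f^\circ\|=o(\sqrt n)$.

A *block* is a set of $N\asymp n$ samples. It has design $X$, label vector $Y$ and residual $\xi=Y-Xf^\circ$. Any block is close to a rotated pure-noise problem.

**Lemma 3.** *A block can be coupled with an orthogonal matrix $O$ and a Gaussian design $G$ so that, for some deterministic $\epsilon_n\to0$, w.h.p.*
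$$\|OX-G\|_{\rm op}+|O\xi-\sqrt Ne_1|\le\epsilon_n\sqrt n.$$
*Disjoint blocks receive independent designs $G$.*

*Proof.* The variable $\chi=y-f_*(x)$ has unit $L^2$ norm and is orthogonal to every $x^j$. Let $\chi_d$ be $\mathbb E[\chi\mid x^1,\dots,x^d,\omega]$, rescaled to unit norm. It is orthogonal to $x^1,\dots,x^d$, and $\chi_d\to\chi$ in $L^2$.

Fix a large $d$. Let $V$ be the vector of sample values of $\chi_d$, and let $G_{\le d}$ be a fresh $N\times d$ Gaussian matrix. Both $(X_{\le d},V)/\sqrt N$ and $(G_{\le d}/\sqrt N,e_1)$ have Gram matrix tending to the identity. By polar decomposition, some orthogonal $O$ maps the first to the second up to $o_P(1)$.

This $O$ is independent of $X_{>d}$, jointly with $G_{\le d}$. Hence $G=(G_{\le d},OX_{>d})$ is a Gaussian design. Finally,
$$\big(\mathbb E|\xi-V|^2/N\big)^{1/2}\le\|\chi-\chi_d\|_{L^2}+|f_*-f^\circ|.$$
Let $d\to\infty$ slowly with $n$. ∎

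To an interpolator $f$ of a block we attach
$$\gamma=(1+|f-f^\circ|^2)^{-1/2},\qquad u=\gamma(f-f^\circ).$$
Since $Xu=\gamma\xi$, w.h.p. and uniformly over interpolators,
$$|u|^2+\gamma^2=1,\qquad\gamma^{-2}=(1+o(1))R(f),\qquad|Gu-\gamma\sqrt Ne_1|\le\epsilon_n\sqrt n.\tag{3}$$

**Lemma 4.** *Fix $\rho\in(0,1]$ and $\epsilon\in(0,1)$. W.h.p., every interpolator of the block with $|u|\le\rho$ satisfies $\|u\|\ge\rho A_{(1-\epsilon)N/\rho^2}$.*

*Proof.* Call the claimed bound $B$. The set $T=BK\cap\rho B_2$ has width $\sqrt{(1-\epsilon)N}$. Divide the unit quarter circle into finitely many arcs of length at most $\delta$. Divide $T$ according to the arc containing $(|u|,\gamma)$, where $\gamma=\sqrt{1-|u|^2}$.

For an arc containing $(\rho_0,\gamma_0)$, apply Lemma 1(a) with $\eta=\delta\sqrt N$ and $\mathcal S=\{\gamma_0\sqrt Ne_1\}$. Here $d_{\mathcal S}(\rho_0)=\sqrt N$. Thus, w.h.p. on all of $T$,
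$$|Gu-\gamma\sqrt Ne_1|\ge(1-\sqrt{1-\epsilon}-4\delta)\sqrt N.$$
For small $\delta$, this is incompatible with (3). ∎

We use two consequences of the case $\rho=1$. First, $\|u\|\gtrsim\sqrt n$. So $f^\circ$ has negligible complexity, and
$$\|u\|=(1+o(1))\,\gamma\|f\|.\tag{4}$$

Second, suppose that $n/m\to t>1$ and that $u$ comes from an interpolator of $n$ samples. Choose $\theta$ and $\epsilon$ with $m/\theta\le(1-\epsilon)n$, so that $A_{m/\theta}\le\|u\|$. Lemma 2 then gives the following.

> **Repair.** W.h.p., any error of length $o(\sqrt n)$ on a Gaussian design with $m$ rows can be removed by adding a predictor of complexity $o(\|u\|)$.

### A.2 Upper Bounds

The following lemma performs the trade described in Section 3.1. The set $T$ need not be convex.

**Lemma 5.** *Let $g$ be a Gaussian row and $G$ an independent Gaussian design with $k$ rows. Let $a\ge0$, $\eta\ge3$ and $\rho\in[0,1]$. Let $\mathcal S\subset\mathbb R^k$ be nonempty, closed and convex. Suppose that $\big||u|-\rho\big|\le\eta/\sqrt{k+1}$ on $T\subset\mathcal F\cap B_2$.*

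*With probability at least $1-2e^{-\eta^2/2}$, for every $u\in T$ with $g(u)\ge a-\eta$ and $\operatorname{dist}(Gu,\mathcal S)\le\eta$, there is $u'\in T$ with*
$$\|u'\|\le(1+1/k)\|u\|,\qquad g(u')\ge\sqrt{a^2+d_{\mathcal S}(\rho)^2}-7\eta.$$

*Proof.* Put $w_0=\sqrt{a^2+d_{\mathcal S}(\rho)^2}-6\eta$. If $w_0\le0$, take $u'=u$. Otherwise
$$B_*=\inf\{B:w(T\cap BK)\ge w_0\}$$
is positive. Suppose first that it is finite, and choose $B_-<B_*<B_+\le(1+1/k)B_-$.

By Jensen's inequality, $\mathcal S'=[a,\infty)\times\mathcal S$ satisfies $d_{\mathcal S'}(\rho)^2\ge a^2+d_{\mathcal S}(\rho)^2$. By Lemma 1(a), every $u\in T\cap B_-K$ has $(g(u),Gu)$ at distance at least $3\eta$ from $\mathcal S'$. So any $u$ as in the statement has $\|u\|>B_-$.

On the other hand, Gaussian concentration gives $\sup_{T\cap B_+K}g>w_0-\eta$, which supplies $u'$. Each of these two events fails with probability at most $e^{-\eta^2/2}$.

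If $B_*=\infty$, let $B_-\to\infty$ in the first event. Then no such $u$ exists. ∎

**Proof of Theorem 2.** Apply Lemma 3 to the first $m$ samples. Call the first row of the resulting design $g$ and its other rows $H$. Apply the lemma also to the last $k=n-m$ samples, obtaining $G$. By (3), every interpolator satisfies
$$|g(u)-\gamma\sqrt m|,\quad|Hu|,\quad|Gu-\gamma\sqrt ke_1|\ \le\ \epsilon_n\sqrt n.$$

Fix a small $\delta$, and divide the quarter circle into arcs as in Lemma 4. For an arc containing $(\rho_0,\gamma_0)$, let
$$T=\{u\in\mathcal F\cap B_2:\ \big||u|-\rho_0\big|\le\delta,\ |Hu|\le\epsilon_n\sqrt n\}.$$
Conditionally on $H$, apply Lemma 5 with $a=\gamma_0\sqrt m$, $\mathcal S=\{\gamma_0\sqrt ke_1\}$ and $\eta=2\delta\sqrt n$. Here $d_{\mathcal S}(\rho_0)=\sqrt k$.

Take a union bound over the arcs. W.h.p., each interpolator yields a $u'\in B_2$ with $\|u'\|\le(1+1/k)\|u\|$, $|Hu'|\le\epsilon_n\sqrt n$ and
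$$\gamma':=g(u')/\sqrt m\ge\sqrt{\gamma^2+t-1}-O(\delta).$$

Since $\gamma'$ is bounded below, Lemma 3 shows that $f^\circ+u'/\gamma'$ fits the first $m$ labels up to an error of length $O(\epsilon_n\sqrt n)$. After repair,
$$\|\hat f_m\|\le(1/\gamma'+o(1))\|u\|.$$
By (4),
$$\frac{\|\hat f_m\|}{\|f\|}\le\frac{\gamma}{\sqrt{\gamma^2+t-1}}+O(\delta)+o(1).$$
Use (3) and let $\delta\to0$. ∎

### A.3 Lower Bounds

**Proof of Theorem 3.** Let $(u,\gamma)$ be attached to $\hat f_m$, and fix a small $\epsilon>0$.

(a) Put $\rho^2=1-1/c+\epsilon$ and $\theta'=t\rho^2/(1-2\epsilon)<1$. On the event $C_m\le c$, equations (1) and (3) give $|u|\le\rho$ w.h.p. By Lemma 4 and (4),
$$(1+o(1))\|\hat f_m\|\ge\|u\|\ge\rho A_{n/\theta'}.$$
Apply Lemma 2 to the residual $\xi$ on all $n$ samples, whose length is $(1+o_P(1))\sqrt n$. This gives
$$\|\hat f_n\|\le(\Gamma(\theta')+o_P(1))\sqrt{\theta'}A_{n/\theta'}.$$
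Divide the two estimates and let $\epsilon\to0$.

(b) The right side of the claim is at most $o_P(1)$ unless $|u|^2<1/t$, so assume this. Then $\gamma^2>1-1/t$. Round $|u|$ up to a positive multiple $\rho$ of $\epsilon$. There are finitely many possible values of $\rho$, and the following statements hold w.h.p. for all of them.

By Lemma 4, $B=\rho A_{(1-\epsilon)m/\rho^2}$ is at most $\|u\|$. The convex set $T=BK\cap\rho B_2$ has width $\sqrt{(1-\epsilon)m}$.

Suppose that $\gamma'^2:=(1-2\epsilon)/t-\rho^2$ is positive. Apply Lemma 1(b) to $T/\rho$, and Lemma 3 to all $n$ samples. For every unit vector $\lambda$,
$$\sup_{u'\in T}\langle\lambda,Xu'-\gamma'\xi\rangle\ge\sqrt{(1-\epsilon)m}-\sqrt{n(\rho^2+\gamma'^2)}-o(\sqrt n)>0.$$
So the compact convex set $XT$ contains $\gamma'\xi$. It follows that $\|\hat f_n\|\le(1+o(1))\|u\|/\gamma'$, and (4) gives
$$\frac{\|\hat f_m\|^2}{\|\hat f_n\|^2}\ge\frac{1/t-|u|^2}{\gamma^2}-O(\epsilon)=1-\frac{1-1/t}{\gamma^2}-O(\epsilon).$$
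This bound is trivial when $(1-2\epsilon)/t\le\rho^2$. Use (1) and (3), and let $\epsilon\to0$. ∎

### A.4 Taxonomy of Overfitting

**Lemma 6.** *The sequence $\|\hat f_n\|$ has growth exponent $\alpha$ if and only if $b_n$ does. Likewise, $\|\hat f_{2n}\|/\|\hat f_n\|$ is bounded if and only if $b_{2n}/b_n$ is.*

*Proof.* Take finitely many sample sizes $n_1<n_2<\cdots$ of order $n$ whose consecutive ratios have limits above one. They divide the sample into blocks.

Apply Lemma 3 to each block, both for $\mathcal D$ and for the pure-noise problem $(X',\xi')$. Glue the two couplings along their Gaussian designs. We obtain a block-diagonal orthogonal $O$ with
$$\|OX-X'\|_{\rm op}+|O\xi-\xi'|=o_P(\sqrt n).$$

Let $i<j$, and let $(u,\gamma)$ be attached to $\hat f_{n_j}$. On the first $n_i$ samples, $|X'u-\gamma\xi'|=o_P(\sqrt n)$. Repair and (4) give $b_{n_i}\le(1+o_P(1))\|\hat f_{n_j}\|$. The same holds with the two problems exchanged.

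Now use the sizes $m$, $n$, $m^\pm=\lfloor(1\pm\epsilon)m\rfloor$ and $n^\pm=\lfloor(1\pm\epsilon)n\rfloor$. We get
$$(1-o_P(1))\frac{b_{n^-}}{b_{m^+}}\le\frac{\|\hat f_n\|}{\|\hat f_m\|}\le(1+o_P(1))\frac{b_{n^+}}{b_{m^-}},$$
and the same with the two sequences exchanged. Both sequences are nondecreasing and $\epsilon$ is arbitrarily small, so both claims follow. ∎

**Proof of Theorem 4.** By Lemma 6 we may replace $b_n$ with $\|\hat f_n\|$. Write $\Lambda=\|\hat f_n\|^2/\|\hat f_m\|^2$, where $n/m\to t$.

*From growth to cost.* Suppose that the exponent is $\alpha$. If it is finite, Theorem 2 gives
$$C_n\le\frac{t^\alpha-1}{t-1}+o_P(1).$$
For a norm, Theorem 3(b) gives
$$C_m\ge\frac{1-t^{-\alpha}}{1-t^{-1}}-o_P(1).$$
Both bounds tend to $\alpha$ as $t\downarrow1$.

For a general complexity measure, suppose that $\Pr(C_m\le c)$ does not tend to zero for some $c>1$. Apply Theorem 3(a) with $t=(1-1/c)^{-1/2}$. Then
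$$\nu\ge\frac{1-(1-1/c)^{1/4}}2\ge\frac1{8c},\qquad\Gamma(\theta)^q\le\frac2{q\nu^2}\le\frac{128c^2}q.$$
Hence $t^{\alpha-1}\le(128c^2/q)^{2/q}$, which says that $\alpha\le\Psi_q(c)$. This proves the lower bound in (b). It also shows that $\alpha=\infty$ forces $C_n\to\infty$.

*From cost to growth.* If $C_n\to\infty$, Theorem 2 gives $\Lambda\to\infty$. If $C_n\to1$, it gives $\Lambda\ge t-o_P(1)$, and Theorem 3(a) with $c\downarrow1$ gives the reverse inequality.

For a norm with $C_n\to\alpha<\infty$, pass from $m$ to $n$ in $J$ steps of ratio $s=t^{1/J}$. For large $J$, Theorems 2 and 3(b) give
$$\big(1+(s-1)\alpha\big)^J-o_P(1)\le\Lambda\le\big(1-(1-1/s)\alpha\big)^{-J}+o_P(1).$$
Both sides tend to $t^\alpha$ as $J\to\infty$.

*Boundedness.* If the doubling ratio is bounded, Theorem 2 with $t=2$ bounds $C_n$. If $C_n\le c$ w.h.p., finitely many applications of Theorem 3(a) bound the doubling ratio. ∎

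## B Maximum-Margin Classification

We prove Theorem 5 by the same trade. The direction left free is now the residual of a nearly optimal predictor.

**Step 1: normalization.** There is $c_0>0$ such that $R(f)\ge c_0^2(1+|f|^2)$ for all $f$. Otherwise, since $R_*>0$, there would be unit vectors $u_i$ with $\mathbb E(-yu_i(x))_+^2\to0$. Each $u_i(x)$ is standard Gaussian, so $\Pr(yu_i(x)\le0)\to0$. Then $\limsup_iR(su_i)\le\Pr(|Z|\le1/s)$ for every $s>0$, contradicting $R_*>0$.

Put $\gamma=(1+|f|^2)^{-1/2}$, $u=\gamma f$ and $r=\gamma\sqrt{R(f)}\in[c_0,\sqrt2]$. Then $y_iu(x_i)\ge\gamma$ for every $i$, and the main term on the right of (2) is
$$\frac{\gamma}{\gamma+(\sqrt t-1)\,r/\sqrt{R_*}}.\tag{5}$$

Lemma 2 applied to the label vector gives, w.h.p.,
$$\|\hat f_m\|\le\|\hat f_n\|\lesssim A_{4n}.\tag{6}$$
If $\|u\|>A_{4M^2n}\ge MA_{4n}$, then $\|\hat f_m\|/\|f\|\lesssim\gamma/M$. For a large constant $M$, this is below (5). So we may assume that $\|u\|\le A_{4M^2n}$. Lemma 1(c) then gives $|Xu|=O(\sqrt n)$ w.h.p.

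**Step 2: approximating the labels.** Fix a small $\delta$, and then a large $d$. Constants in $O(\delta)$ below do not depend on $d$. A *head* is a vector supported on the first $d$ coordinates, and a *tail* is an element of $\mathcal F$ vanishing there. Write $u=a+z$ as head plus tail.

Let $f^\circ$ now minimize $R$ over heads, and put $v=y(1-yf^\circ(x))_+$. Then
$$yv\ge0,\qquad y(f^\circ(x)+v)\ge1,\qquad\mathbb E[vx^j]=0\ \ (j\le d),\qquad R_*\le\mathbb Ev^2\le(1+\delta)R_*.\tag{7}$$

By martingale convergence, there is a sign $y'$ depending only on $(x^1,\dots,x^d,\omega)$ with $\Pr(y\ne y')\to0$ as $d\to\infty$. For large $d$, the label vector therefore lies w.h.p. in a Hamming ball $\mathcal Y$ around $(y_i')_i$ with $|\mathcal Y|\le e^{\delta^2n}$.

With $Z$ an independent standard Gaussian, define
$$F(\gamma,a,\rho)=\|(\gamma-ya(x)-\rho Z)_+\|_{L^2}.$$
It is $1$-Lipschitz in each argument. If $y$ is replaced by $y'$, then $F(\gamma,a,|z|)$ and $r=\|(\gamma-yu(x))_+\|_{L^2}$ coincide. The replacement changes each by at most $2(3\Pr(y\ne y'))^{1/4}$. So for large $d$, uniformly in $f$,
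$$F(\gamma,a,|z|)\ge r-\delta.\tag{8}$$

**Step 3: comparing the two blocks.** Let $S$ be the first $m$ samples and $I$ the last $k=n-m$. Define
$$g_S(z)=\langle v_S,X_Sz\rangle/|v_S|,$$
and define $g_I$ likewise.

The numbers $v_iz(x_i)$ are exchangeable. Their sum of squares is at most $\max_iv_i^2\,|Xz|^2=o_P(n^2)$. By Chebyshev's inequality for sampling without replacement, their averages over $S$ and $I$ differ by $o_P(1)$. Hence
$$g_I(z)/\sqrt k=g_S(z)/\sqrt m+o_P(1).$$

These quantities are bounded, because $|Xz|=O(\sqrt n)$. They are at least $-o_P(1)$, because $v_iu(x_i)\ge0$ and, by (7), $\langle v_S,X_Sa\rangle=o_P(n)$ uniformly over heads $|a|\le1$. So w.h.p. there is a level $c$ in a fixed finite subset of $\{0,\delta,2\delta,\dots\}$ with
$$(c-2\delta)\sqrt m\le g_S(z)\le c\sqrt m,\qquad g_I(z)\ge(c-3\delta)\sqrt k.\tag{9}$$

**Step 4: the trade.** Fix a finite net of triples $(\gamma_0,a_0,\rho)$ that approximates every possible $(\gamma,a,|z|)$ within $\delta$ in each component. Condition on the first $d$ columns of $X$ and on the $\omega_i$. This determines $\mathcal Y$ and leaves the other columns Gaussian.

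Fix a net point, a level $c$, and a label vector in $\mathcal Y$ for which $v_S,v_I\ne0$. Put $\bar v=v_S/|v_S|$, and let $\Pi$ be the projection orthogonal to $\bar v$. Let $T$ consist of the tails $z'\in B_2$ with $\big||z'|-\rho\big|\le\delta$ for which some head $|a'|\le1$ satisfies
$$y_i\big(X_Sa'+\Pi X_Sz'+c\sqrt m\,\bar v\big)_i\ge\gamma_0-\delta\qquad\text{for all }i\in S.\tag{10}$$
Define two convex sets in $\mathbb R^I$:
$$\mathcal S_1=\{\zeta:\ y_i(a_0(x_i)+\zeta_i)\ge\gamma_0\text{ for all }i\in I\},\qquad\mathcal S_2=\{\zeta:\ \langle v_I,\zeta\rangle\ge c\sqrt k\,|v_I|\}.$$

Restricted to tails, $g_S$ and $X_I$ are independent Gaussian designs, and both are independent of $\Pi X_S$. With $\eta=3\delta\sqrt n$, make the following applications.

- Apply Lemma 5 to $T$ at level $c\sqrt m$, once with $\mathcal S_1$ and once with $\mathcal S_2$.
- Apply Lemma 1(a) to $X_I$, $\mathcal S_1$ and the tails in $A_{c_0^2k/4}K\cap B_2$ whose length is within $\delta$ of $\rho$.

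Summed over all choices, the failure probability is $O_{d,\delta}(e^{\delta^2n-9\delta^2n/2})\to0$. So w.h.p. all the conclusions hold for the true labels, at the net point and level determined by $f$.

For these choices, $z\in T$ by (9) and $y_iv_i\ge0$. Also $X_Iz$ is within $\eta$ of both convex sets. For $\mathcal S_2$ this is (9). For $\mathcal S_1$, add $X_I(a-a_0)+\delta Y_I$ and use $\|X_{\le d}\|_{\rm op}\le2\sqrt n$. The law of large numbers with (8), and Jensen's inequality, give respectively
$$d_{\mathcal S_1}(\rho)\ge(r-5\delta)\sqrt k,\qquad d_{\mathcal S_2}(\rho)\ge c\sqrt k.$$

For small $\delta$, the application of Lemma 1(a) now forces
$$\|z\|\ge A_{c_0^2k/4}\gtrsim\sqrt n.\tag{11}$$
So heads of bounded length have negligible complexity.

Put $D=\max(r,c)$. Lemma 5 gives $z'\in T$ with $\|z'\|\le(1+1/k)\|z\|$ and
$$\frac{g_S(z')}{\sqrt m}-c\ge\sqrt{c^2+(t-1)D^2}-c-O(\delta)\ge(\sqrt t-1)\,r-O(\delta).$$
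The last step holds because, for fixed $D$, the middle expression decreases in $c$, and $c\le D$.

Let $a'$ be the head for $z'$ in (10). Since $X_Sz'=\Pi X_Sz'+g_S(z')\bar v$, every $i\in S$ satisfies
$$y_i(a'+z')(x_i)\ge\gamma-2\delta+\beta\,y_iv_i,\qquad\beta=(\sqrt t-1)\,r/\sqrt{R_*}-O(\delta).$$
Here $\beta$ lies between two positive constants.

By (7), the predictor $a'+z'+\beta f^\circ$ has margin at least $\gamma-2\delta+\beta$ on $S$. By (11), its complexity is at most $(1+o(1))\gamma\|f\|$. Dividing it by its margin gives
$$\frac{\|\hat f_m\|}{\|f\|}\le\frac{(1+o(1))\,\gamma}{\gamma-2\delta+\beta}.$$
Letting $\delta\to0$ proves (2).

**Step 5: consequences.** If $\|\hat f_n\|$ has exponent $\alpha$, then (2) gives
$$\sqrt{C_n}\le\frac{t^{\alpha/2}-1}{\sqrt t-1}+o_P(1),$$
and the bound tends to $\alpha$ as $t\downarrow1$.

For both losses there is a constant $c_1>0$ such that, w.h.p.,
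$$A_{c_1n}\lesssim\|\hat f_n\|\lesssim A_{4n}.\tag{12}$$
In regression this follows from Lemmas 2 and 4. In classification it follows from (6) and (11), the lower bound being immediate in the case set aside in Step 1.

If $b_{2n}/b_n$ is bounded, then (12) applied to $b_n$ shows that $A_{2s}/A_s$ is bounded for large $s$. Hence $\|\hat f_n\|\asymp A_n\asymp b_n$ w.h.p., and (2) with $t=2$ bounds $C_n$. ∎

## C Polynomial Entropy

**Proof of Corollary 1.** Dudley's bound gives $w(K\cap rB_2)\lesssim r^{1-1/\alpha}$ for small $r$.

For the reverse bound, fix a small $\delta$ and take a maximal $\delta r$-separated subset of $K$. Some ball of radius $r/2$ contains at least
$$\mathcal N(K,\delta r)/\mathcal N(K,r/2)\ge\exp(r^{-2/\alpha})$$
of its points. Subtracting one of these points places them all in $2^{1/q}(K\cap rB_2)$. Sudakov's inequality then gives $w(K\cap rB_2)\gtrsim r^{1-1/\alpha}$.

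It follows that $W(B)\asymp B^{1/\alpha}$ and $A_s\asymp s^{\alpha/2}$. By (12), $\|\hat f_n\|^2\asymp n^\alpha$ w.h.p. for both losses. Theorems 2 and 5 now bound $C_n$.

In regression, fix $t$ so large that $\|\hat f_n\|^2/\|\hat f_m\|^2>3t$ w.h.p. Then choose $c>1$ with $\Gamma(t(1-1/c))^2<2$. Theorem 3(a) shows that $C_m>c$ w.h.p.

For the averages, clip $\log\|\hat f_n\|^2$ to the interval $[\alpha\log n-M,\alpha\log n+M]$, with $M$ so large that the clipping is inactive w.h.p. Let $\ell_n$ be the mean of the clipped variable. It is nondecreasing, and $\ell_n=\alpha\log n+O(1)$.

For $t$ close to one, take logarithms and expectations in Theorem 2:
$$\ell_n-\ell_{\lfloor n/t\rfloor}\ge(t-1)\,\mathbb E\bar C_n-O((t-1)^2)-o(1).$$
Theorem 5 gives the same inequality with $\bar C_n^{1/2}$ in place of $\bar C_n$. For a norm in regression, Theorem 3(b) gives
$$\ell_{\lceil tn\rceil}-\ell_n\le(t-1)\,\mathbb E\bar C_n+O((t-1)^2)+o(1).$$

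Sum either left side over $2\le n\le N$ with weights $1/n$. Away from the ends of the range, each increment $\ell_j-\ell_{j-1}$ receives total weight $\log t+O(1/j)$. The ends contribute $O(1)$. Both sums therefore equal $\alpha\log t\,\log N+O(1)$. Divide by $(t-1)\log N$, let $N\to\infty$, and then let $t\downarrow1$. ∎
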